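\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb}

\newcommand{\kahler}{K\"ahler }
\newcommand{\C}{{\mathbb C}}
\newcommand{\CP}{{\mathbb C}{\mathbb P}}
\newcommand{\ball}{{\mathbb B}}
\newcommand{\dbar}{\bar\partial}
\newcommand{\ddbar}{\partial\dbar}
\newcommand{\E}{{\mathbf E}}
\newcommand{\vol}{{\operatorname{Vol}}}
\newcommand{\prob}{{\operatorname{Prob}}}
\renewcommand{\phi}{\varphi}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\om}{\omega}

\newtheorem{theo}{{\sc Theorem}}[section]
\newtheorem{cor}[theo]{{\sc Corollary}}
\newtheorem{lem}[theo]{{\sc Lemma}}

\title[A short proof of the overcrowding and hole estimates]
{A short proof of the overcrowding and hole estimates for random zeros on
compact K\"ahler manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Consider a Gaussian random holomorphic section of the $N$-th power of a positive
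line bundle over a compact \kahler manifold of dimension $m$, and fix an open set
whose boundary has measure zero. Shiffman, Zelditch and Zrebiec proved that, for
large $N$, the volume of the zeros in this set deviates from its expected size by
more than $\delta N$ with probability at most $\exp(-CN^{m+1})$. We give a short
proof of their theorem. The probabilistic part consists of Jensen's inequality for
a determinantal measure and one linear change of variables. The Bergman kernel
enters only through its leading term on the diagonal, and no maximum modulus or
Poisson kernel estimates are needed.
\end{abstract}

\maketitle

\section{Introduction}

This article gives a short proof of the large deviations estimates of Shiffman,
Zelditch and Zrebiec \cite{SZZ} for the zeros of Gaussian random holomorphic
sections. The results stated in this introduction are theirs, with the same
hypotheses and the same numbering. Our contribution is the proof of the central
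estimate, Lemma \ref{both}, which also produces an explicit constant.

We first fix notation; details are in \S\ref{background}. Throughout, $M$ is a
compact complex manifold of dimension $m$, and $(L,h)\to M$ is a holomorphic line
bundle with a smooth Hermitian metric whose curvature $\Theta_h$ is positive.
Volumes are measured with the \kahler form $\om_h=\frac i2\Theta_h$, and
$dV=\om_h^m/m!$. The $L^2$ inner product on $H^0(M,L^N)$ determines a Gaussian
probability measure $\ga_N$. If $Z_s$ is the zero set of $s\in H^0(M,L^N)$ and
$U\subset M$ is open, then
$$\vol_{2m-2}(Z_s\cap U)=\int_{Z_s\cap U}\frac{\om_h^{m-1}}{(m-1)!}\,.$$
Constants may depend on $(M,L,h)$. We write $N\gg0$ when $N$ exceeds a threshold
that depends only on the fixed data of the statement.

\begin{theo}\label{volumes}
Suppose that $U\subset M$ is open and that $\partial U$ has measure zero. For each
$\de>0$ there exists $C_{\de,U}>0$ such that
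$$\ga_N\left\{s:\ \left|\frac1N\vol_{2m-2}(Z_s\cap U)-\frac m\pi\vol_{2m}(U)
\right|>\de\right\}\le e^{-C_{\de,U}N^{m+1}}\qquad\text{for }N\gg0.$$
\end{theo}

When $m=1$, the theorem counts points.

\begin{cor}\label{dim1}
If $M$ is a compact Riemann surface and $U,\de$ are as in Theorem \ref{volumes},
then
$$\ga_N\left\{s:\ \left|\frac{\#(Z_s\cap U)}N-\frac{\operatorname{Area}(U)}\pi
\right|>\de\right\}\le e^{-C_{\de,U}N^2}\qquad\text{for }N\gg0.$$
\end{cor}

The basic example is the hyperplane bundle over $\CP^m$ with the Fubini--Study
metric. Up to a constant factor, its random sections are the
$\operatorname{SU}(m+1)$ polynomials
$$p_N(z)=\sum_{|J|\le N}c_J\binom NJ^{1/2}z^J,\qquad z\in\C^m,$$
where $\binom NJ$ is the multinomial coefficient and the $c_J$ are independent
standard complex Gaussians. Here the zeros can also be measured by Euclidean volume
$\vol^E$.

\begin{cor}\label{poly}
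Let $U\subset\C^m$ be a bounded domain whose boundary has measure zero, and put
$$V_U=\frac1{(m-1)!}\int_U\frac i{2\pi}\ddbar\log(1+\|z\|^2)\wedge
\left(\frac i2\ddbar\|z\|^2\right)^{m-1}.$$
For each $\de>0$ there exists $C_{\de,U}>0$ such that
\begin{equation}\label{poly1}
\prob\left\{\left|\frac1N\vol^E_{2m-2}(Z_{p_N}\cap U)-V_U\right|>\de\right\}
\le e^{-C_{\de,U}N^{m+1}}\qquad\text{for }N\gg0.
\end{equation}
For the ball $\ball_r=\{\|z\|<r\}$, the counting function
$n(r)=\frac{(m-1)!}{\pi^{m-1}r^{2m-2}}\vol^E_{2m-2}(Z_{p_N}\cap\ball_r)$
satisfies, with some $C_{\de,r}>0$,
\begin{equation}\label{poly2}
\prob\left\{\left|\frac{n(r)}N-\frac{r^2}{1+r^2}\right|>\de\right\}
\le e^{-C_{\de,r}N^{m+1}}\qquad\text{for }N\gg0.
\end{equation}
\end{cor}

The extreme case of undercrowding is a hole.

\begin{theo}\label{hole}
For each non-empty open set $U\subset M$ there exists $C_U>0$ such that
$$\ga_N\{s:Z_s\cap U=\emptyset\}\le e^{-C_UN^{m+1}}\qquad\text{for }N\gg0.$$
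If some section in $H^0(M,L)$ has no zeros on $\overline U$, then there also exists
$C'_U>0$ such that
$$\ga_N\{s:Z_s\cap U=\emptyset\}\ge e^{-C'_UN^{m+1}}\qquad\text{for all }N\ge1.$$
\end{theo}

Let us recall how such estimates have been proved. An averaging argument of Offord
\cite{Of}, developed by Sodin \cite{So}, uses only the distribution of the random
function at one point at a time. In the present setting it gives bounds of order
$e^{-CN}$. Sodin and Tsirelson \cite{ST} found the true order of decay for the
Gaussian entire function, and Zrebiec \cite{Zr} extended their work to $\C^m$. In
these papers, one first shows that the maximum modulus is rarely small, and then
uses the Poisson kernel to pass to integrals of the logarithm. The proof in
\cite{SZZ} has the same two stages. For the first, it uses off-diagonal Bergman
kernel asymptotics to show that the values of a section on a lattice of mesh
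comparable to $N^{-1/2}$ are nearly independent. For the second, it discretizes the
Poisson integral on a family of spheres. Later extensions build on this scheme; see
Buckley, Massaneda and Ortega-Cerd\`a \cite{BMO} for Fock spaces, and Drewitz, Liu
and Marinescu \cite{DLM} for noncompact manifolds and non-Gaussian coefficients.

In dimension one there is another route, through the joint density of the zeros
\cite{ZZ,Ze2}. It leads to the sharp hole asymptotics of Dinh, Ghosh and Wu
\cite{DGW} and of Wu and Xie \cite{WX}. Closer to our method is the work of Nishry
\cite{Ni} on Gaussian Taylor series, and that of Zhu \cite{Zh} on
$\operatorname{SU}(m+1)$ polynomials in polydiscs. They use the joint density of the
\emph{values} of the function at finitely many points, which must be chosen so that
a Vandermonde-type determinant is not too small.

We also use the values at finitely many points as coordinates, but we neither
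construct the points nor estimate a determinant. We take $\dim H^0(M,L^N)$ points
at random, with density proportional to the squared modulus of the determinant of
the evaluation map. Jensen's inequality replaces an integral over $M$ by a sum over
these points. The density of the points is then exactly the Jacobian needed to pass
from the coefficients of a section to its values, and the resulting integral splits
into a product. This gives an exponential moment bound (Theorem \ref{moment}) that
replaces both stages of the argument of \cite{SZZ}.

The ingredients have precedents. The random points form the standard determinantal
process of a projection kernel \cite{HKPV}, studied for line bundles by Berman
\cite{Be}. Theorem \ref{moment} can be viewed as an instance, complex and with a
non-sharp constant, of Ball's geometric Brascamp--Lieb inequality \cite{Ba} in the
continuous form due to Barthe \cite{Bar}. Averaging with squared determinants as
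weights is familiar from the Ball--Barthe determinant lemma in that subject (see
\cite{LYZ}). We use none of these results, since the inequality we need has a direct
proof of a few lines. We have not seen this argument applied to random zeros before.

As in \cite{SZZ}, Theorem \ref{volumes} is deduced from its counterpart for smooth
linear statistics.

\begin{theo}\label{main}
Let $\phi$ be a smooth $(m-1,m-1)$-form on $M$. For each $\de>0$ there exists
$C_{\de,\phi}>0$ such that
$$\ga_N\left\{s:\ \left|\frac1N\int_{Z_s}\phi-\frac1\pi\int_M\om_h\wedge\phi
\right|>\de\right\}\le e^{-C_{\de,\phi}N^{m+1}}\qquad\text{for }N\gg0.$$
\end{theo}

By the Poincar\'e--Lelong formula, this in turn reduces to an estimate for the $L^1$
norm of $\log|s|_{h^N}$.

\begin{lem}\label{both}
For each $\de>0$,
$$\ga_N\left\{s:\ \int_M\big|\log|s|_{h^N}\big|\,dV\ge\de N\right\}
\le\exp\left(-4^{-m}\de N^{m+1}\right)\qquad\text{for }N\gg0.$$
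\end{lem}

The lemma is proved in \S\ref{s-moment} and \S\ref{s-integral}. The deductions from
it in \S\ref{s-completion} are essentially those of \cite{SZZ}, and are included to
make the article self-contained. We do not address the two questions raised in
\cite{SZZ}, on the exact decay rate of the hole probability and on simultaneous
zeros of several sections.

\section{Background}\label{background}

In a local holomorphic frame $e_L$, the curvature of $h$ is
$\Theta_h=-\ddbar\log|e_L|_h^2$. Let $d_N=\dim H^0(M,L^N)$, and let
$S^N_1,\dots,S^N_{d_N}$ be an orthonormal basis for the norm
$\|s\|^2=\int_M|s|^2_{h^N}\,dV$. In the coordinates $s=\sum_jc_jS^N_j$,
\begin{equation}\label{gaussian}
d\ga_N=\pi^{-d_N}e^{-\|c\|^2}\,dc\,,
\end{equation}
where $dc$ is Lebesgue measure on $\C^{d_N}$. This measure does not depend on the
basis. We write $\E_N$ for its expectation. The Bergman kernel on the diagonal is
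the function
$$B_N(z)=\sum_{j=1}^{d_N}|S^N_j(z)|^2_{h^N}\,,\qquad\text{so that}\quad
\int_MB_N\,dV=d_N\,.$$

The proof rests on two standard facts. The first is the diagonal asymptotic formula
\cite{Ti,Ca,Ze1}
\begin{equation}\label{diag}
B_N(z)=\big(1+o(1)\big)\frac{N^m}{\pi^m}\qquad\text{uniformly on $M$, as }
N\to\infty.
\end{equation}
In particular, $d_N=O(N^m)$, and $B_N>0$ on $M$ for $N\gg0$. When $B_N>0$, the
sections that vanish identically on some component of $M$ form a null set, which we
ignore.

The second fact is the Poincar\'e--Lelong formula (see \cite{GH}). For every other
section $s$, the function $\log|s|_{h^N}$ is integrable, and
\begin{equation}\label{PL}
\int_{Z_s}\phi-\frac N\pi\int_M\om_h\wedge\phi
=\frac i\pi\int_M\log|s|_{h^N}\,\ddbar\phi
\end{equation}
for all smooth $(m-1,m-1)$-forms $\phi$. Here and below, zeros are counted with
multiplicity. This convention does not affect the statements: when $B_N>0$ there are
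no base points, so almost every $Z_s$ is smooth and reduced by Bertini's theorem
\cite{GH}.

\section{An exponential moment of the logarithmic integral}\label{s-moment}

Fix $N$ such that $B_N>0$ on $M$, and consider the random variable
$$Y_N(s)=\int_M\left|\log\frac{|s|_{h^N}}{\sqrt{B_N}}\right|\,B_N\,dV\,.$$

\begin{theo}\label{moment}
If $B_N>0$ on $M$, then $\E_N\big(e^{Y_N}\big)\le e^{2d_N}$.
\end{theo}

In this section we write $d=d_N$ and $B=B_N$. To work with scalar functions, choose
a Borel section $u$ of $L^N$ with $|u|_{h^N}\equiv1$, for instance by piecing
together finitely many local unit frames, and write $S^N_j=f_ju$. Then
$f_1,\dots,f_d$ are orthonormal in $L^2(M,dV)$, and $\sum_j|f_j|^2=B$.

\subsection{The determinantal measure}

On $M^d$, put
$$D(z_1,\dots,z_d)=\big|\det\big(f_j(z_k)\big)\big|^2,\qquad
d\nu=\frac1{d!}\,D\;dV(z_1)\cdots dV(z_d)\,.$$
The following identity is classical.

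\begin{lem}\label{marginal}
The measure $\nu$ is a probability measure, and for all $F\in L^1(M,dV)$,
$$\int_MF\,B\,dV=\int_{M^d}\sum_{k=1}^dF(z_k)\,d\nu\,.$$
\end{lem}

\begin{proof}
Expand $D$ as a sum over pairs of permutations:
$$D=\sum_{\sigma,\tau}\operatorname{sgn}(\sigma\tau)\prod_{l=1}^d
f_{\sigma(l)}(z_l)\,\overline{f_{\tau(l)}(z_l)}\,.$$
Integrate in all the variables except $z_k$. By orthonormality, a term survives only
if $\sigma(l)=\tau(l)$ for all $l\ne k$, which forces $\sigma=\tau$. What remains is
$\sum_\sigma|f_{\sigma(k)}(z_k)|^2=(d-1)!\,B(z_k)$. Thus each marginal of $\nu$ is
the probability measure $\frac1dB\,dV$, and both assertions follow.
\end{proof}

\subsection{Proof of Theorem \ref{moment}}

For $s=\sum_jc_jS^N_j$, let
$$\xi_c(z)=B(z)^{-1/2}\sum_{j=1}^dc_jf_j(z)\,.$$
Then $|\xi_c|=|s|_{h^N}/\sqrt B$, and $\int_M|\xi_c|^2B\,dV=\|c\|^2$. Define
$$g(w)=\frac1\pi\exp\Big(\big|\log|w|\big|-|w|^2\Big),\qquad w\in\C,$$
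with $g(0)=+\infty$. Since $e^{|\log r|}\le r+r^{-1}$, polar coordinates give
\begin{equation}\label{I}
I:=\int_\C g(w)\,dw\le2\int_0^\infty(r^2+1)\,e^{-r^2}\,dr=\frac{3\sqrt\pi}2<e\,.
\end{equation}

For almost every $c$, the function $F=\log g(\xi_c)$ is integrable on $M$, because
$\log|s|_{h^N}$ is. Moreover,
$$\int_MF\,B\,dV=-d\log\pi+Y_N(s)-\|c\|^2.$$
By Lemma \ref{marginal} and Jensen's inequality,
\begin{equation}\label{jensen}
\pi^{-d}e^{-\|c\|^2}e^{Y_N(s)}
=\exp\left(\int_{M^d}\sum_{k=1}^dF(z_k)\,d\nu\right)
\le\int_{M^d}\prod_{k=1}^dg\big(\xi_c(z_k)\big)\,d\nu\,.
\end{equation}

Now fix a point $(z_1,\dots,z_d)$ at which $D>0$; such points carry all the mass of
$\nu$. The complex linear map $c\mapsto\big(\xi_c(z_1),\dots,\xi_c(z_d)\big)$ of
$\C^d$ has matrix $\big(B(z_k)^{-1/2}f_j(z_k)\big)$. Its real Jacobian is therefore
$D/\prod_kB(z_k)$, and changing variables gives
\begin{equation}\label{change}
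\int_{\C^d}\prod_{k=1}^dg\big(\xi_c(z_k)\big)\,dc
=\frac{B(z_1)\cdots B(z_d)}{D(z_1,\dots,z_d)}\;I^d.
\end{equation}
Integrate \eqref{jensen} with respect to $dc$, and use \eqref{gaussian}, Tonelli's
theorem and \eqref{change}. The factor $D$ cancels against the density of $\nu$, and
we obtain
$$\E_N\big(e^{Y_N}\big)
\le\frac{I^d}{d!}\int_{M^d}\prod_{k=1}^dB(z_k)\,dV(z_k)
=I^d\,\frac{d^d}{d!}\le e^{2d},$$
by \eqref{I} and the inequality $d^d/d!\le e^d$.\qed

\section{Proof of the main results}

\subsection{Proof of Lemma \ref{both}}\label{s-integral}

Let $N$ be so large that $b_N:=\min_MB_N>0$, and put $\ell_N=\max_M|\log B_N|$. By
the triangle inequality,
$$b_N\int_M\big|\log|s|_{h^N}\big|\,dV\le\int_M\big|\log|s|_{h^N}\big|\,B_N\,dV
\le Y_N(s)+\tfrac12d_N\ell_N\,.$$
On the event in the lemma we thus have $Y_N\ge\de Nb_N-\frac12d_N\ell_N$. By Markov's
inequality and Theorem \ref{moment}, this event has probability at most
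$$\exp\left(-\de Nb_N+\tfrac12d_N\ell_N+2d_N\right).$$
By \eqref{diag}, we have $b_N=(1+o(1))\pi^{-m}N^m$, $d_N=O(N^m)$ and
$\ell_N=O(\log N)$. Hence the exponent is $-(1+o(1))\pi^{-m}\de N^{m+1}$. Since
$\pi<4$, the lemma follows.\qed

\subsection{Completion of the proofs}\label{s-completion}

\subsubsection{Proof of Theorem \ref{main}}

Write $i\ddbar\phi=\kappa\,dV$, and choose $K>0$ with $|\kappa|\le K$ on $M$. By
\eqref{PL},
$$\left|\frac1N\int_{Z_s}\phi-\frac1\pi\int_M\om_h\wedge\phi\right|
\le\frac K{\pi N}\int_M\big|\log|s|_{h^N}\big|\,dV\,.$$
Lemma \ref{both}, with $\pi\de/K$ in place of $\de$, gives the theorem with
$C_{\de,\phi}=4^{-m}\pi\de/K$.\qed

\subsubsection{Proof of Theorem \ref{volumes}}\label{s-volumes}

With Corollary \ref{poly} in view, let $\beta$ be any \kahler form on an open set
$W\subset M$ containing $\overline U$. Put $\eta=\beta^{m-1}/(m-1)!$, and let $\mu$
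be the smooth positive measure $\frac1\pi\om_h\wedge\eta$ on $W$. Since
$\overline U$ is compact and $\mu(\partial U)=0$, there are smooth functions
$\psi_1,\psi_2$ with compact support in $W$ such that
$$0\le\psi_1\le\chi_U\le\psi_2\,,\qquad\int(\psi_2-\psi_1)\,d\mu\le\frac\de2\,.$$
Apply Theorem \ref{main} to the forms $\psi_1\eta$ and $\psi_2\eta$, with $\de/2$ in
place of $\de$. We obtain $C>0$ such that, for $N\gg0$ and for $s$ outside a set of
measure at most $2e^{-CN^{m+1}}\le e^{-CN^{m+1}/2}$,
$$\left|\frac1N\int_{Z_s}\psi_j\eta-\int\psi_j\,d\mu\right|\le\frac\de2\,,
\qquad j=1,2.$$
The form $\eta$ induces a positive measure on $Z_s\cap W$. For these $s$, therefore,
\begin{equation}\label{sandwich}
\mu(U)-\de\le\frac1N\int_{Z_s}\psi_1\eta\le\frac1N\int_{Z_s\cap U}\eta
\le\frac1N\int_{Z_s}\psi_2\eta\le\mu(U)+\de\,.
\end{equation}
Now take $W=M$ and $\beta=\om_h$. Then $\mu=\frac m\pi\,dV$ and
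$\int_{Z_s\cap U}\eta=\vol_{2m-2}(Z_s\cap U)$, so \eqref{sandwich} proves Theorem
\ref{volumes}. Corollary \ref{dim1} is the case $m=1$.\qed

\subsubsection{Proof of Corollary \ref{poly}}

Let $L=\mathcal O(1)\to\CP^m$ carry the Fubini--Study metric, so that
$\om_h=\frac i2\ddbar\log(1+\|z\|^2)$ on $\C^m$. The sections
$\binom NJ^{1/2}z^J$ form an orthogonal basis of $H^0(\CP^m,L^N)$, and all have the
same norm. Hence $Z_{p_N}$ has the same law as $Z_s\cap\C^m$ under $\ga_N$. In
\S\ref{s-volumes}, take $W=\C^m$ and $\beta=\frac i2\ddbar\|z\|^2$. Then
$\mu(U)=V_U$, and \eqref{sandwich} gives \eqref{poly1}.

On the sphere $\partial\ball_r$ we have
$\dbar\log(1+\|z\|^2)=(1+r^2)^{-1}\dbar\|z\|^2$. By Stokes' theorem,
$$V_{\ball_r}=\frac1{\pi\,(m-1)!\,(1+r^2)}\int_{\ball_r}\beta^m
=\frac{\pi^{m-1}r^{2m-2}}{(m-1)!}\cdot\frac{r^2}{1+r^2}\,.$$
Thus \eqref{poly2} follows from \eqref{poly1} after rescaling $\de$.\qed

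\subsubsection{Proof of Theorem \ref{hole}}

For the upper bound, apply Theorem \ref{volumes} to a small coordinate ball
$U'\subset U$, with $\de=\frac m{2\pi}\vol_{2m}(U')$. A section with no zeros in $U$
belongs to the exceptional set of that theorem.

For the lower bound, let $\sigma\in H^0(M,L)$ satisfy $\max_M|\sigma|_h=1$ and
$\rho:=\min_{\overline U}|\sigma|_h>0$. Choose the orthonormal basis so that
$S^N_1=\sigma^{\otimes N}/\|\sigma^{\otimes N}\|$. Then
$$|S^N_1|_{h^N}\ge\vol(M)^{-1/2}\rho^N\qquad\text{on }U.$$
By \eqref{diag}, there is a constant $A$ such that $B_N\le AN^m$ and $d_N\le AN^m$
for all $N\ge1$. Fix $a>0$ so large that $AN^me^{-aN}\le\vol(M)^{-1/2}\rho^N$ for all
$N\ge1$. Suppose that $|c_1|>1$, and that $|c_j|\le e^{-aN}$ for $j\ge2$. By the
Cauchy--Schwarz inequality, on $U$ we have
$$\Big|\sum_{j\ge2}c_jS^N_j\Big|_{h^N}\le e^{-aN}\sqrt{d_NB_N}\le AN^me^{-aN}
<|c_1S^N_1|_{h^N}\,,$$
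so $s=\sum_jc_jS^N_j$ has no zeros in $U$. The $c_j$ are independent, and
$\prob\{|c_j|\le t\}=1-e^{-t^2}\ge t^2/2$ for $0\le t\le1$. Consequently
$$\ga_N\{s:Z_s\cap U=\emptyset\}\ge e^{-1}\left(\tfrac12e^{-2aN}\right)^{d_N-1}
\ge e^{-C'_UN^{m+1}}\qquad\text{for all }N\ge1,$$
with $C'_U=1+A(2a+\log2)$.\qed

\end{document}
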